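# Beyond Lifted Nonlinear Cuts: The Convex Hull of an AC Power Line with Thermal Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted nonlinear cuts of Coffrin, Hijazi and Van Hentenryck are known to complete the convex hull of a line's voltage variables under magnitude and angle bounds. They do not use the line's thermal rating. This paper determines the convex hull when the apparent power limits at both ends are included, allowing line charging, a transformer and arbitrary further linear constraints. The hull is the intersection of the usual second-order cone with the convex hull of a one-dimensional set, and it has a semidefinite representation with $3\times3$ blocks. For lines without charging or without resistance, we construct a second-order cone representation whose size bound is independent of the numerical data. The cones in both statements are necessary: finitely many linear cuts do not suffice even without charging, and an ordinary lossy line with charging may have no second-order cone representation at all.

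## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf i$, $(\cdot)^*$ | Imaginary unit, complex conjugate |
| $V=v\angle\theta$ | Bus voltage |
| $w_i=\lvert V_i\rvert^2$, $W=w^R+\mathbf i w^I=V_iV_j^*$ | Lifted voltage variables |
| $X=(w_i,w_j,w^R,w^I)$ | Point of the lifted space $\mathbb R^4$ |
| $\Delta=w_iw_j-\lvert W\rvert^2$ | Slack of the second-order cone |
| $Z=r+\mathbf i x$, $b^c$, $s^u$ | Line impedance, total charging, thermal rating |
| $a=1+\mathbf i b^cZ/2$, $\rho=\lvert Z\rvert s^u$ | Normalized line data |
| $T_i,T_j$ | Power entering the line at each end, multiplied by $Z^*$ |
| $(\cdot)^l,(\cdot)^u$ | Lower and upper bounds |

## 1 Introduction

The second-order cone (SOC) and semidefinite programming (SDP) relaxations of AC power flow [1, 2] weaken the equation $|W|^2=w_iw_j$ of each line to an inequality. Coffrin, Hijazi and Van Hentenryck [3] recover part of the lost information with two linear inequalities, the *lifted nonlinear cuts* (LNC), derived from voltage magnitude and phase angle difference bounds. Chen, Atamtürk and Oren [4] found the same inequalities independently and proved that they yield the convex hull for those bounds. The cuts have since been generalized [5, 6] and carried to other relaxations [7].

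A stronger cut for a single line must therefore use more of the line's data. In the optimal power flow model of [3], the constraints that remain are the two thermal limits. These are quadratic in the lifted variables, so hull results for one quadratic equation over a polytope [8] do not apply. The known hull with a thermal limit [9] constrains only one end of the line.

This paper convexifies the line with all of these constraints at once. It

1. shows that the SOC constraint, the thermal limits and finitely many linear cuts do not give the hull, already in the basic model of [3] (Proposition 3.1);
2. determines the hull of every line and represents it with $3\times3$ matrix inequalities (Theorem 3.2);
3. constructs an SOC representation of bounded size when $rb^c=0$ (Theorem 3.7);
4. proves that the condition $rb^c=0$ is sharp over the usual range of line parameters, so that the block order 3 is optimal (Theorem 3.8).

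Section 2 sets up the line model. Section 3 develops the results and compares them with earlier work, and Section 4 concludes. Two longer arguments are placed in the appendices.

## 2 The AC Line Model

Consider a $\pi$-model line $(i,j)$ with $Z\neq0$ and the same rating $s^u>0$ at both ends. A fixed transformer at bus $i$ is absorbed by dividing $V_i$ by its complex ratio, which is an invertible linear change of $X$.

The currents entering the line are $J_i/Z$ and $J_j/Z$, where $J_i=aV_i-V_j$ and $J_j=aV_j-V_i$. The thermal limits thus read $|T_i|\le\rho$ and $|T_j|\le\rho$, with

$$T_i=V_iJ_i^*=a^*w_i-W,\qquad T_j=V_jJ_j^*=a^*w_j-W^*.$$

We regard $T_i$ and $T_j$ as linear maps $\mathbb R^4\to\mathbb C$.

Let $P$ be any polytope in $\{w_i>0,\ w_j>0\}$, defined by $n$ linear inequalities. The *standard* polytope is that of [3]. It consists of the bounds on $w_i$ and $w_j$, the angle constraints $\tan(\theta^l)w^R\le w^I\le\tan(\theta^u)w^R$, and the bounds on $w^R,w^I$ implied by the magnitude and angle bounds. Limits on current, active power or $|V_i-V_j|$ are also linear in $X$ and may be added.

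> **Model 1: The Non-Convex Line Feasibility Set $F$**
>
> **variables:** $X=(w_i,w_j,w^R,w^I)$
>
> **subject to:** $X\in P,\quad |T_i|\le\rho,\quad |T_j|\le\rho,\quad \Delta=0$

Let $K$ be the compact convex set obtained by dropping $\Delta=0$. Put

$$K^-=K\cap\{\Delta\le0\},\qquad L=\{X:\Delta\ge0,\ w_i,w_j\ge0\}.$$

The SOC relaxation of the line is $K\cap L$. A set is *SOC representable* if it is a linear image of a set defined by finitely many linear and SOC constraints.

Two elementary facts are used repeatedly. First, let $\ell=|a|^2w_i+w_j-2\Re(aW)$ be the lifted form of $|J_i|^2$. Then $(w_i,\ell,T_i)$ are linear coordinates on $\mathbb R^4$, and

$$\Delta=w_i\ell-|T_i|^2. \tag{1}$$

Second, the quadratic form $\Delta$ has signature $(1,3)$. Hence, for $X\ne0$,

$$\Delta(X)=0\ \text{ and }\ d\Delta_X(D)=0\quad\Longrightarrow\quad\Delta(X+\tau D)\le0\ \text{ for all }\tau\in\mathbb R. \tag{2}$$

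## 3 Strengthening Relaxations with Thermal Limits

### 3.1 An Illustrative Example

Take a line without charging, so that $a=1$. Let $P$ be standard, with the same bounds $v^l<v^u$ at both buses and with $\theta^l<0<\theta^u$. Assume

$$\rho<\min\{(v^l)^2,\ v^u(v^u-v^l)\}.$$

For the voltage band $[0.9,1.1]$, this means $|Z|s^u<0.22$.

**Proposition 3.1.** *For this line, the intersection of $K\cap L$ with any finite family of linear inequalities valid for $F$ is strictly larger than $\operatorname{conv}F$.*

*Proof.* Consider the curve $\Delta=0$, $v_j=v^l$, $|T_i|=\rho$. It contains the point with $\theta_{ij}=0$ and $v_i(v_i-v^l)=\rho$, where $v^l<v_i<v^u$ and $|T_j|<\rho$. Near this point the curve is an arc in $F$, on which $v_i$ is a nonconstant even analytic function of $\theta_{ij}$. By (1), $2w^R=w_i+w_j-\rho^2/w_i$ on the arc.

Since $w^I$ is odd in $\theta_{ij}$ and $1,w_i,1/w_i$ are linearly independent, an affine function vanishing on the arc is a multiple of $w_j-(v^l)^2$. So the arc has a point $X_0$ at which every inequality of the family and of $P$ is slack, apart from multiples of $w_j\ge(v^l)^2$.

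Let $t=T_i(X_0)$. The set $K\cap\{w_j=(v^l)^2,\ T_i=t\}$ is a face of $K$, and it lies on a line parameterized by $w_i$. On that line $\Delta=(v^l)^2w_i-|w_i-t|^2$ is a concave quadratic whose roots have product $\rho^2$. The root at $X_0$ exceeds $\rho$, so the other root is less than $\rho<(v^l)^2$. The face therefore meets $F$, and hence $\operatorname{conv}F$, only at $X_0$. Yet a small decrease of $w_i$ along the line gives a point of $K\cap L$ satisfying the whole family. ∎

The family may contain the LNC for any number of valid bounds. Tightening the bounds of the line therefore does not remove the gap.

### 3.2 The Convex Hull

**Theorem 3.2.** *For every line and every $P$, there is a compact semialgebraic set $\Gamma\subseteq K^-$ of dimension at most one such that*

$$\operatorname{conv}F=L\cap\operatorname{conv}\Gamma. \tag{3}$$

*Moreover, $\operatorname{conv}F$ is a linear image of a set defined by finitely many real linear matrix inequalities of order at most 3.*

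The set $\Gamma$ is constructed in Lemmas 3.4 and 3.6. The first lemma says what is required of it.

**Lemma 3.3.** *If $\Gamma\subseteq K^-$ and $F\subseteq\operatorname{conv}\Gamma$, then (3) holds.*

*Proof.* The inclusion $\subseteq$ is clear. Suppose $X\in L\cap\operatorname{conv}\Gamma$ lies outside the compact set $\operatorname{conv}F$. Some open half-space contains $X$ and misses $F$. It also contains a point $Y\in\Gamma$. The segment $[X,Y]$ lies in $K$, and $\Delta(X)\ge0\ge\Delta(Y)$. So the segment meets $F$, a contradiction. ∎

**Lemma 3.4.** *There is a semialgebraic set $\Gamma_0\subseteq K^-$ of dimension at most one such that $K^-\cap\Phi\subseteq\operatorname{conv}\Gamma_0$ for every face $\Phi$ of $P$ with $\dim\Phi\le3$.*

*Proof.* Associate lines with each such face as follows.

- If $\dim\Phi\le1$, take one line containing $\Phi$.
- If $\dim\Phi=2$, cover $\operatorname{aff}\Phi$ by parallel lines.
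- If $\dim\Phi=3$, then each $T_k$, $k\in\{i,j\}$, has rank one or two on $\operatorname{aff}\Phi$. So $\operatorname{aff}\Phi\cap\{|T_k|=\rho\}$ is a cylinder or a union of at most two planes. Cover it by a one-parameter family of parallel lines.

On each line, keep the two outermost points of $K^-\cap\Phi$, if there are any. The points kept form a semialgebraic set $\Gamma_0$ of dimension at most one.

Let $X$ be an extreme point of $\operatorname{conv}(K^-\cap\Phi)$. Passing to a smaller face, we may assume that $X$ is in the relative interior of $\Phi$. If $\dim\Phi=3$, a thermal limit is tight at $X$. Otherwise, choose $D\ne0$ parallel to $\Phi$ with $d\Delta_X(D)=0$. By (2), or by continuity if $\Delta(X)<0$, both points $X\pm\varepsilon D$ would lie in $K^-\cap\Phi$.

In every case $X$ lies on one of the chosen lines. Being extreme, it is outermost on that line, so $X\in\Gamma_0$. ∎

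It remains to cover the two surfaces in $F$ on which a thermal limit is tight. We enclose them in polygons that reach outside $L$. The difficulty is that these polygons must respect the *other* thermal limit. The following identity, which expresses the reciprocity of the line, will guarantee this.

**Lemma 3.5.** *Let $|\zeta|=1$ and $c=(a^*)^2-1$. Then*

$$\Re(\zeta^*T_j)=\Re(\mu^*T_i)-\alpha w_i-\beta\ell,$$

*where $\alpha=-\Re(\zeta^*ac)$, $\beta=-\Re(\zeta^*a^*)$, and $\mu\in\mathbb C$ satisfies*

$$|\mu|^2=1+4\alpha\beta. \tag{4}$$

*Proof.* Substituting $W=a^*w_i-T_i$ and $w_j=\ell+|a|^2w_i-2\Re(aT_i)$ gives

$$T_j=a^*\ell+ac\,w_i-|a|^2T_i-c\,T_i^*.$$

This yields $\alpha$, $\beta$ and $\mu^*=-(|a|^2\zeta^*+\zeta c^*)$. Now

$$|\mu|^2=|a|^4+|c|^2+2|a|^2\Re\big((\zeta^*)^2c\big),\qquad 4\alpha\beta=2|a|^2\Re\big((\zeta^*)^2c\big)+2\Re(a^2c).$$

The difference is $|(a^*)^2-c|^2=1$. ∎

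**Lemma 3.6.** *For $k\in\{i,j\}$, there is a semialgebraic set $\Gamma_k\subseteq K^-$ of dimension at most one with $F\cap\{|T_k|=\rho\}\subseteq\operatorname{conv}\Gamma_k$.*

*Proof.* By symmetry, take $k=i$. Put

$$z_0=2|a|\,|a^2-1|^{1/2},\qquad\kappa=\frac{z_0}{1+\sqrt{1+z_0^2}}<1.$$

Divide the range of $w_i$ on $P$ into finitely many closed intervals, each so short that $2\sqrt{w'w''}/(w'+w'')\ge\kappa$ for all $w',w''$ in it.

Fix one interval and one $t$ with $|t|=\rho$. Work in the plane $T_i=t$, with coordinates $(w_i,\ell)$. By (1), the points of $F$ in this plane with $w_i$ in the interval form finitely many isolated points and compact arcs of the hyperbola $w_i\ell=\rho^2$.

Take one arc, with endpoints $X',X''$ at $w'<w''$. The tangents at its endpoints meet at

$$Y=\Big(\frac{2w'w''}{w'+w''},\ \frac{2\rho^2}{w'+w''}\Big),$$

and the arc lies in the triangle $\Theta=\operatorname{conv}\{X',X'',Y\}$. At $Y$ we have $w_i\ell\ge\kappa^2\rho^2$.

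We claim that $|T_j(Y)|\le\rho$. Otherwise some $g=\Re(\zeta^*T_j)$ with $|\zeta|=1$ satisfies $g(Y)>\rho\ge\max\{g(X'),g(X'')\}$. Then $g$ increases from each endpoint towards $Y$. In the notation of Lemma 3.5, this says

$$\beta\rho^2/(w'')^2<\alpha<\beta\rho^2/(w')^2.$$

Hence $\alpha,\beta>0$. Let $z=2\sqrt{\alpha\beta}$, so that $z\le z_0$. By (4) and the inequality of arithmetic and geometric means,

$$g(Y)\le\rho\big(\sqrt{1+z^2}-\kappa z\big)\le\rho.$$

The last step holds because $(\sqrt{1+z^2}-1)/z=z/(1+\sqrt{1+z^2})\le\kappa$. This contradiction proves the claim.

By convexity, the polygon $\Theta\cap P$ lies in $K$. It contains the convex hull of the arc, which is $\Theta\cap\{\Delta\ge0\}$. A vertex of the polygon with $\Delta\ge0$ is thus an extreme point of that hull, and so lies on the arc. Therefore all vertices belong to $K^-$.

Let $\Gamma_i$ consist of all these vertices and isolated points. It is semialgebraic and has finitely many points for each $t$ on a circle, so its dimension is at most one. ∎

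*Proof of Theorem 3.2.* Let $\Gamma$ be the closure of $\Gamma_0\cup\Gamma_i\cup\Gamma_j$. It lies in the compact set $K^-$ and has dimension at most one.

The ray from the origin through a point $X\in F$ lies in $\{\Delta=0\}$ and meets $K$ in a segment. Each endpoint belongs to $F$, and it either lies on a face of $P$ of dimension at most three or makes a thermal limit tight. Lemmas 3.4 and 3.6 give $X\in\operatorname{conv}\Gamma$, and Lemma 3.3 gives (3).

Scheiderer [10, Theorem 1.3] proved that the closed convex hull of a one-dimensional semialgebraic subset of $\mathbb R^d$ is a linear image of a set defined by finitely many linear matrix inequalities of order at most $1+\lfloor d/2\rfloor$. We apply this to $\Gamma$ with $d=4$; if $\Gamma$ is finite, its hull is a polytope. The cone $L$ has a lifted description by blocks of order 2. ∎

### 3.3 Lines without Charging or without Resistance

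This case includes the basic model of [3]. Here the representation can be constructed directly, without [10].

**Theorem 3.7.** *If $rb^c=0$, then $\operatorname{conv}F$ has an SOC representation with $O(n^3)$ variables, linear constraints and three-dimensional cones. The implied constant is absolute.*

*Proof.* Now $a$ is real, and

$$|T_i|^2-|T_j|^2=a\,(w_i-w_j)\big(a(w_i+w_j)-2w^R\big).$$

The two linear factors cut $P$ into at most four polytopes $P'$. On each of them, one thermal limit, say $|T|\le\rho$, implies the other.

Let $X$ be an extreme point of $\operatorname{conv}(K^-\cap P')$, lying in the relative interior of a face $\Phi$ of $P'$. Impose on a direction $D$ parallel to $\Phi$ the condition $T(D)=0$ if $|T(X)|=\rho$, and the condition $d\Delta_X(D)=0$ if $\Delta(X)=0$. By (2), these conditions give $X\pm\varepsilon D\in K^-\cap P'$, so they force $D=0$. This leaves three cases.

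1. $\dim\Phi\le1$. Then $X$ lies on an edge of $P'$, or $P'$ is a point.
2. $\dim\Phi=2$. Then $|T(X)|=\rho$ and $T$ is not constant on $\Phi$. So $X$ lies on $\operatorname{aff}\Phi\cap\{|T|=\rho\}$, which is an ellipse or at most two lines.
3. $\dim\Phi=3$. Then both constraints are tight, and $(T,d\Delta_X)$ is injective on the directions of $\Phi$. Within $\operatorname{aff}\Phi$, the set $\{|T|=\rho\}$ is an elliptic cylinder, hence an irreducible quadric, and $\Delta$ varies along its ruling through $X$. So $X$ lies on the intersection of two quadric surfaces with no common component.

Let $\Gamma$ be the union of these edges, points and curves, each intersected with its set $K^-\cap P'$. Then $F\subseteq K^-\subseteq\operatorname{conv}\Gamma$, so (3) holds by Lemma 3.3.

There are $O(n^3)$ edges, each contributing at most two segments. There are $O(n^2)$ other curves, each contributing $O(n)$ arcs and points by Bézout's theorem. Lemma A.1 gives an SOC representation of bounded size for the hull of each arc. The disjunctive formulation for the hull of a union of compact sets [11] combines these representations, with size proportional to their total size. ∎

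### 3.4 Lossy Lines with Charging

When $a$ is not real, the factorization above fails, and second-order cones no longer suffice.

**Theorem 3.8.** *Suppose $r>0$, $x\ge0$, $b^c>0$ and $|Z|b^c\le1/5$. There is a point $X^\circ$, depending only on $a$, with $\Delta=0$ and $w_i,w_j,w^R>0$, such that $\operatorname{conv}F$ is not SOC representable whenever $\rho X^\circ$ is an interior point of $P$.*

Appendix B constructs $X^\circ$ and proves the theorem. Since $w^R>0$ at $X^\circ$, standard bounds can always be chosen to meet the hypothesis. Matrix inequalities of order 2 are SOC constraints, so we obtain the following.

**Corollary 3.9.** *Let $r,x,b^c\ge0$ and $|Z|b^c\le1/5$. Then $\operatorname{conv}F$ is SOC representable for all ratings, voltage bounds and angle bounds if and only if $rb^c=0$. The order 3 in Theorem 3.2 cannot be lowered.*

The obstruction occurs for ordinary data. Take $r=0.01$, $x=0.1$, $b^c=0.1$ and $s^u=1.8$ per unit. The formulas of Appendix B give $\chi_0\approx0.238$ and a point $\rho X^\circ$ with

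$$v_i\approx0.997,\qquad v_j\approx0.989,\qquad\theta_{ij}\approx-10.5^\circ.$$

This is well inside the bounds $[0.9,1.1]$ and $\pm30^\circ$.

Charging also gives rise to a closed-form cut that needs no additional variables.

**Proposition 3.10.** *Let $\epsilon=1-\big||a|^2-|a^2-1|\big|$. Then*

$$|T_i|^2+|T_j|^2+\epsilon\Delta\le2\rho^2 \tag{5}$$

*is a convex quadratic inequality valid for $F$.*

*Proof.* Validity is immediate. Put $p=(w_i+w_j)/2$ and $q=(w_i-w_j)/2$. The left side is the sum of the two forms

$$(2|a|^2+\epsilon)p^2-4\Re(a)\,p\,w^R+(2-\epsilon)(w^R)^2,$$
$$(2|a|^2-\epsilon)q^2+4\Im(a)\,q\,w^I+(2-\epsilon)(w^I)^2.$$

Their determinants are $|a^2-1|^2-(\epsilon-1+|a|^2)^2$ and $(1+|a|^2-\epsilon)^2-|a^2-1|^2$. Both are nonnegative by the choice of $\epsilon$ and the triangle inequality. Since $2-\epsilon>0$, both forms are positive semidefinite. ∎

For the lines of Theorem 3.8 we have $\epsilon>0$. So (5) and the SOC constraint force $\Delta=0$ wherever both thermal limits are tight.

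### 3.5 Application to the SDP Relaxation

The SDP relaxation already implies $X\in L$ on every line. By Theorem 3.2, it enforces $X\in\operatorname{conv}F$ once we add $X\in\operatorname{conv}\Gamma$, or equivalently the cuts

$$c^\top X\ \ge\ \min_{Y\in\Gamma}c^\top Y\qquad(c\in\mathbb R^4). \tag{6}$$

Each right-hand side is a minimization in one dimension.

The resulting model implies every convex inequality valid for the set $F$ of a single line. In particular, it implies the Extreme cuts and the LNC of [3], and Proposition 3.1 shows that the dominance is strict. On a network with two buses and one line, the generator bounds can be included in $P$. The relaxation then has zero optimality gap for every linear cost.

### 3.6 Connections to Previous Work

When $P$ is standard and the thermal limits are redundant, $\operatorname{conv}F$ is the hull of [4], described by $P$, $L$ and the two LNC. Xu, Lu, Deng and Liu [5] extend that description to more general sets of angles. Eltved and Burer [6] obtain the same inequalities from a broader family of cuts. Santana and Dey [8] prove that one quadratic equation over any polytope has an SOC representable hull, which covers Model 1 without its thermal limits. Theorem 3.8 shows that their conclusion can fail once the limits are added.

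The closest hull result with a thermal limit is that of Li and Vittal [9]. In our notation, they bound $w_i$, $\ell$ and $|T_i|$, and find that one linear cut completes the hull. Their set has no bound on $w_j$, no angle bounds and no limit on $|T_j|$. Proposition 3.1 shows that no description of that kind exists for the complete line.

Several of the tools are borrowed. Searching for extreme points on low-dimensional faces is the reverse convex technique of Hillestad and Jacobsen [12], also used in [3]. Lemma 3.3 is a variant of the identity quoted as Theorem 2 in [8]. Appendix A uses classical facts about Chebyshev systems [13], and the last step of Appendix B is the neighborliness obstruction of Fawzi, Averkov and Saunderson [14–16]. The steps specific to this paper are the reduction to curves through (4) and the construction of the neighborly arc.

### 3.7 Impact on Model Size

For standard bounds, $n$ is a constant. If $rb^c=0$ on every line, Theorem 3.7 therefore adds a bounded number of variables and constraints per line. The growth is linear, as with the LNC, although the constant is far larger and has not been optimized.

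For lossy lines with charging, the set $\Gamma$ is explicit, but [10] supplies the $3\times3$ representation without an explicit formula or a size bound. The inequalities (5) and (6) are the directly usable forms in that case.

## 4 Conclusion

The LNC convexify a line exactly when only its voltage and angle bounds are taken into account. This paper has found the hull when the thermal limits are included as well, and has identified the cones it requires. Second-order cones suffice when resistance or charging is absent. In general, blocks of order 3 are sufficient and can be necessary.

The results concern one line at a time, with a common rating at its two ends. They do not describe the joint hull of parallel lines or of a larger network. Their effect on benchmark optimality gaps has not been measured here.

## Appendix A: Cone Representations of the Arcs

**Lemma A.1.** *Let $A$ be a compact arc of a line, of a conic, or of the intersection of two quadric surfaces in $\mathbb R^3$ with no common component. Then $\operatorname{conv}A$ has an SOC representation whose size is bounded by an absolute constant.*

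*Proof.* We may cut $A$ into a bounded number of pieces. Cut first at the singular points, so that $A$ lies on one irreducible component, of degree at most four. A planar component is a line or a conic. The hull of a conic arc is a convex conic region cut off by a chord, which needs one cone. So assume that the component is not planar.

*Reduction to two cones.* Cut where the tangent is orthogonal to the first axis, so that $A$ is a graph $(t,g(t),h(t))$. Cut also at the zeros of $g''$ and of $g''h'''-g'''h''$. Neither vanishes identically, and Bézout's theorem bounds the number of cuts. Now $g''\ne0$ and $(h''/g'')'\ne0$ in the interior of $A$. By Rolle's theorem, a nonzero affine function has at most three interior zeros, counted with multiplicity.

The affine functions that are nonnegative on $A$ form a closed pointed cone. Suppose a member $f$ is positive at both endpoints $E_0,E_1$. Then $f$ has no zero on $A$, or a single zero of order exactly two. Such a zero imposes two conditions on a space of dimension four. So there is an affine $f_1$, not proportional to $f$, with $f\pm\varepsilon f_1\ge0$ on $A$.

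Every extreme ray therefore vanishes at an endpoint. It follows that

$$\operatorname{conv}A=(E_0+C_0)\cap(E_1+C_1),$$

where $C_k$ is the closed conic hull of $A-E_k$.

*Representation of each cone.* The unit vectors from $E_k$ towards $A$, together with their limit at $E_k$, form a compact connected set. Their first coordinates have a fixed strict sign, except possibly at the limit vector. So their conic hull is closed and equals $C_k$.

These directions lie on the projection of the component from $E_k$, which is an irreducible plane curve of degree two or three. We may cut the set of directions into boundedly many arcs and take the Minkowski sum of their conic hulls.

A conic or a singular cubic has a real parameterization of degree at most three. In that case the conic hull of each piece is a linear image of the moment cone generated by $(1,s,s^2,s^3)$, $0\le s\le1$. This cone is given by [13]

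$$\begin{pmatrix}y_1&y_2\\y_2&y_3\end{pmatrix}\succeq0,\qquad\begin{pmatrix}y_0-y_1&y_1-y_2\\y_1-y_2&y_2-y_3\end{pmatrix}\succeq0.$$

A smooth real cubic has three real inflection points, which lie on a line $l_0=0$. Let $l_1,l_2,l_3$ be linear forms defining their tangents. The function $l_1l_2l_3/l_0^3$ has neither zeros nor poles on the cubic, so it is constant. After scaling, the cubic has the equation $l_1l_2l_3=l_0^3$.

Cut at the inflection points, and change signs so that all four forms are nonnegative on the piece at hand. The piece then lies on the boundary of the pointed convex cone

$$G=\{l_0,l_1,l_2,l_3\ge0,\ \ l_0^3\le l_1l_2l_3\}.$$

Its conic hull is the part of $G$ on one side of the plane through its two end rays. Finally, the cubic inequality in $G$ is equivalent to the existence of $y,z\ge0$ with $y^2\le l_1l_2$, $z^2\le l_3l_0$ and $l_0^2\le yz$. ∎

## Appendix B: Proof of Theorem 3.8

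Dividing $X$ by $\rho$, we may assume $\rho=1$. We find an arc in $F$ such that any two of its points are the only zeros in $F$ of some valid linear inequality.

### Step 1: The curve on which both limits are tight

Let $m=2a^2-1$. The hypotheses give $0.9\le\Re a\le1$ and $0<\Im a\le0.1$. Hence

$$0<\Re m<1,\qquad0<\Im m\le0.4. \tag{7}$$

For real $\chi$, write $m-\cos\chi=Re^{\mathbf i\eta}$ with $R>0$ and $0<\eta<\pi$. Since $\eta(0)>0$ and $\eta(\pi/2)<\pi/2$, there is $\chi_0\in(0,\pi/2)$ with $\eta(\chi_0)=\chi_0$.

Put $h=e^{\mathbf i\chi}$ and consider the equation

$$u(au-1)=h(u-a),\qquad\text{that is,}\qquad au^2-(1+h)u+ah=0. \tag{8}$$

Its discriminant is $-2h(m-\cos\chi)\ne0$. So its roots are analytic in $\chi$, and they avoid $0$, $a$ and $1/a$. They equal $e^{\mathbf i\chi/2}z^{\pm1}$, where $z+1/z=2\cos(\chi/2)/a$. At $\chi_0$ this equation gives $\Re z>0$, so at least one root has $\Re u>0$. Choose any such root.

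For $\chi$ near $\chi_0$, let $\gamma$ be the lifted point of the voltages $V_i=|a-u|^{-1/2}$ and $V_j=uV_i$. By (8), $|T_i|=|T_j|=1$ and $\Delta=0$ along $\gamma$. Define $X^\circ$ to be the point of $\gamma$ at $\chi_0$. It has $w^R=w_i\Re u>0$.

Let $\omega_k=\log(V_k/J_k)$ and $\psi_k=\Im\omega_k$. Along $\gamma$ we have $T_k=e^{\mathbf i\psi_k}$, $w_i=e^{\Re\omega_i}$ and $\ell=e^{-\Re\omega_i}$. Thus (1) gives $\Delta(d\gamma/d\chi)=-|d\omega_i/d\chi|^2$. Differentiating (8) gives

$$\frac{d\omega_i}{d\chi}=\frac{-\mathbf ih}{2au-1-h},\qquad\frac{d\omega_j}{d\chi}=\frac1h\,\frac{d\omega_i}{d\chi}.$$

Since $(2au-1-h)^2$ is the discriminant,

$$\Big(\frac{d\omega_i}{d\chi}\Big)^2=\frac{e^{\mathbf i(\chi-\eta)}}{2R},\qquad\Big(\frac{d\omega_j}{d\chi}\Big)^2=\frac{e^{-\mathbf i(\chi+\eta)}}{2R}.$$

Reparameterize $\gamma$ by $\sigma$, with $d\sigma=d\chi/\sqrt{2R}$ and $\gamma(0)=X^\circ$. Primes now denote derivatives in $\sigma$. Then $\Delta(\gamma')=-1$, and the functions $A_k=|T_k(\gamma')|^2=(\psi_k')^2$ are

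$$A_i=\sin^2\frac{\chi-\eta}2,\qquad A_j=\sin^2\frac{\chi+\eta}2.$$

We claim that

$$\psi_i'(0)=0,\qquad\psi_i''(0)\ne0,\qquad A_j'(0)\ne0. \tag{9}$$

Let $y=\sin^2\chi_0$. At $\chi_0$ we have $\Im m=R\sin\chi_0$, $\Re m=(1+R)\cos\chi_0$ and $d\eta/d\chi=-y/R$. So $\chi-\eta$ has a simple zero there, which proves the first two assertions.

Next, $dA_j/d\chi=\frac12\sin(2\chi_0)(1-y/R)$ at $\chi_0$, and this vanishes only if $R=y$. In that case $y^3=(\Im m)^2\le0.16$, so $y<0.6$. It would follow that

$$(\Re m)^2=(1+y)^2(1-y)=1+y(1-y-y^2)>1,$$

contrary to (7). This proves (9).

### Step 2: An inequality that is tight only at $X^\circ$

Let $t=T_i(X^\circ)$ and $f_0=2-2\Re(t^*T_i)$. Then $f_0\ge0$ on $F$. We show that $X^\circ$ is its only zero in $F$.

Any such zero lies on the hyperbola $H=\{T_i=t,\ w_i\ell=1,\ w_i>0\}$. By (9), $\gamma$ is tangent to $H$ at $X^\circ$. Apply Lemma 3.5 with $\zeta=T_j(X^\circ)$. The function $g=\Re(\zeta^*T_j)$ equals 1 at $X^\circ$. It is stationary there along $\gamma$, and hence along $H$.

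On $H$ we have $g=\Re(\mu^*t)-\alpha w_i-\beta/w_i$, so $\alpha w_i=\beta/w_i$ at $X^\circ$. Two of the three possible signs are excluded.

- If $\alpha,\beta>0$, then (4) gives $g(X^\circ)\le\sqrt{1+4\alpha\beta}-2\sqrt{\alpha\beta}<1$, which is false.
- If $\alpha=\beta=0$, then $\zeta^*ac$ and $\zeta^*a^*$ are purely imaginary. So $a^2c=|a|^4-a^2$ is real, contrary to (7).

Hence $\alpha,\beta<0$, and $g$ is strictly convex in $w_i$ on $H$. Therefore $|T_j|\ge g>1$ on $H\setminus\{X^\circ\}$, and these points are not in $F$.

### Step 3: Osculating hyperplanes

Let $e_k=1-|T_k|^2$. On the hypersurface $\Delta=0$, the quantities $w_i$ and $u=V_j/V_i$ are local coordinates near $X^\circ$. The holomorphic map $h(u)=u(au-1)/(u-a)$ is locally invertible there, because the root of (8) is simple. Also $|T_i|=w_i|a-u|$ and $|T_j|=|h(u)|\,|T_i|$.

Extend $\sigma$ as a function of $\chi=\arg h(u)$. Then $(\sigma,e_i,e_j)$ are analytic local coordinates on the hypersurface. Since $X^\circ$ is interior to $P$, the set $F$ is locally $\{e_i,e_j\ge0\}$. The curve $\gamma$ is $\{e_i=e_j=0\}$.

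In particular, the differentials of $|T_i|^2$, $|T_j|^2$ and $\Delta$ are independent near $X^\circ$. For small $s$, the affine functions vanishing to order at least two along $\gamma$ at $s$ are therefore exactly

$$f(X)=2Q\big(\gamma(s),\,\gamma(s)-X\big),\qquad Q=\lambda_i|T_i|^2+\lambda_j|T_j|^2+\nu\Delta.$$

Here $Q(\cdot,\cdot)$ is the symmetric bilinear form of $Q$. At $\gamma(s)$ we have $\partial f/\partial e_k=\lambda_k$.

Since $Q$ is constant on $\gamma$, we have $f(\gamma(s+\tau))=Q(\gamma(s+\tau)-\gamma(s))$. This expands as

$$(\lambda_iA_i+\lambda_jA_j-\nu)\,\tau^2+\tfrac12(\lambda_iA_i'+\lambda_jA_j')\,\tau^3+O(\tau^4),$$

with $A_k$ and $A_k'$ evaluated at $s$. By (9), the affine functions vanishing to order at least four at $s$ form a space of dimension one. Let $f_s$ be its member with $\lambda_i=1$.

The function $f_s$ depends analytically on $s$, and at $s=0$ it is the $f_0$ of Step 2. Its multiplier $\lambda(s):=\lambda_j=-A_i'(s)/A_j'(s)$ satisfies

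$$\lambda(0)=0,\qquad\lambda'(0)=-2\psi_i''(0)^2/A_j'(0)\ne0.$$

### Step 4: Inequalities that are tight at two points

Let $U\subset P$ be a small compact coordinate box centered at $X^\circ$, and let $U^+=U\cap\{e_i=0,\ e_j\ge0\}$. We show that, for a suitable $s$, the function $f=f_s$ has four properties:

1. $f>0$ on the part of $F$ outside the relative interior of $U$;
2. $\partial f/\partial e_i>0$ on $U$;
3. $\partial f/\partial e_j>0$ on $U^+$;
4. $(f\circ\gamma)''''>0$ on the part of $\gamma$ in $U$.

For small $U$, the function $f_0$ has properties 1, 2 and 4. They follow from Step 2, from $\lambda_i=1$, and from $f_0(\gamma(\sigma))=\frac14\psi_i''(0)^2\sigma^4+O(\sigma^5)$, respectively. By compactness, they persist for small $s$.

For property 3, let $\psi=\arg(T_i/t)$. On the surface $e_i=0$ we have $f_0=2-2\cos\psi$, and $(\psi,w_i)$ are local coordinates. At $X^\circ$ we have $\partial\psi/\partial\sigma=0$, so $\partial\psi/\partial e_j\ne0$. By Step 2, $\psi$ does not vanish on the connected set $U^+\setminus\{X^\circ\}$. Its sign there is therefore that of $\partial\psi/\partial e_j$. Consequently

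$$\frac{\partial f_0}{\partial e_j}=2\sin\psi\,\frac{\partial\psi}{\partial e_j}\ge0\quad\text{on }U^+,$$

and this derivative is $O(\sigma^2)$ along $\gamma$.

Write $f_s=f_0+s\,g_s$, with $g_s$ analytic in $s$. Evaluating $\partial f_s/\partial e_j$ at $\gamma(s)$ gives

$$\lambda(s)=s\,\frac{\partial g_0}{\partial e_j}(X^\circ)+O(s^2).$$

So $\partial g_0/\partial e_j$ equals $\lambda'(0)\neq0$ at $X^\circ$, and it keeps that sign on $U$ if $U$ is small. With $U$ fixed, property 3 holds for all sufficiently small $s$ with $s\lambda'(0)>0$. Fix such an $s$.

For $p,q$ near $s$, require the divided differences of $f\circ\gamma$ at the nodes $(p)$, $(p,p)$, $(p,p,q)$ and $(p,p,q,q)$ to vanish. These four linear conditions on the affine function $f$ depend continuously on $(p,q)$. By Step 3, they have rank four at $(s,s)$. They therefore have a solution $f_{p,q}$ close to $f_s$, and this solution retains properties 1–4.

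By property 4 and Hermite's remainder formula, $f_{p,q}(\gamma(\sigma))$ equals $(\sigma-p)^2(\sigma-q)^2$ times a positive factor whenever $\gamma(\sigma)\in U$. Properties 1–3 then give

$$f_{p,q}\ge0\ \text{ on }F,\quad\text{with equality exactly at }\gamma(p)\text{ and }\gamma(q). \tag{10}$$

### Step 5: No second-order cone representation

Suppose that $\operatorname{conv}F$ is a linear image of $\{y:M_k(y)\in\mathcal L_k,\ k=1,\dots,N\}$. Here each $M_k$ is affine and each $\mathcal L_k$ is a second-order cone, possibly a half-line. Choose a feasible preimage $y_p$ of $\gamma(p)$ for each $p$ near $s$.

By repeated use of the pigeonhole principle, there is an infinite set of parameters with the following property. For each $k$, the vectors $M_k(y_p)$ are all zero, or all lie on one open ray, or are nonzero and pairwise non-proportional.

Take three distinct parameters $p,q,o$ from this set, and let $\bar y=(y_p+y_q)/2$. In the first two cases, $M_k(y_o)$ is a multiple of $M_k(\bar y)$. In the third, $M_k(\bar y)$ is interior to $\mathcal L_k$. Hence $\bar y+\varepsilon(\bar y-y_o)$ is feasible for small $\varepsilon>0$.

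At the image of this point, $f_{p,q}$ takes the value $-\varepsilon f_{p,q}(\gamma(o))$, which is negative by (10). But the image lies in $\operatorname{conv}F$, where $f_{p,q}\ge0$. This contradiction completes the proof. ∎
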